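# A Kissing-Number Threshold for Graph-based Estimation of the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Chu estimate the number of clusters $k^\star$ by maximizing a standardized within-cluster edge count on a $\mathcal K$-nearest neighbor graph or a $\mathcal K$-minimum spanning tree. They propose to use it with any clustering algorithm. We determine, to exponential order in the dimension $d$, the largest sample size at which a guarantee for all algorithms is possible. We assume Euclidean distance, $n/\mathcal K\to\infty$, and clusters that each hold at least a fixed fraction of the data. Let $\tau_d$ be the kissing number and fix $\varepsilon>0$. If $n\ge(1+\varepsilon)^d\mathcal K\tau_d$, then on *every* set of $n$ distinct points, all assignments with at most $k^\star$ clusters are beaten by one with more, but boundedly many, clusters. If $n\le(1-\varepsilon)^d\mathcal K\tau_d$, we construct densities, depending on $n$, for which the true clustering beats all assignments with a different number of clusters, with probability tending to one. Isotropic Gaussian clusters fail sooner: if $d^{-1}\log(n/\mathcal K)$ has any positive finite limit, one extra cluster suffices to beat the truth.

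## 1. Introduction

Most criteria for choosing the number of clusters score the output of a clustering algorithm at each candidate $k$. The silhouette [16] and the gap statistic [18] compute this score from distances. Bai and Chu [3] compute it from a similarity graph, following the edge-count tests of [5, 10]. Their statistic $Q$ counts within-cluster edges and is standardized under permutation of the labels. They report excellent performance in high dimensions, give a selection consistency theorem in fixed dimension, and suggest that its separation condition might be relaxed. Chen and Lin [6] maximize a related statistic directly over two-cluster partitions.

The consistency argument in [3] rests on the claim that the true clustering asymptotically maximizes $Q$ among all assignments. This claim is what would allow any clustering algorithm to be used. We ask for which $n$, $d$ and $\mathcal K$ it can hold.

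### 1.1 The role of the dimension

The argument in [3] treats each candidate cluster as a mixture of the true densities. A cluster computed from the data need not be of that form. For example, fix $d$ and $\mathcal K$, and cut $\mathbb R^d$ into $k$ polyhedral cells of positive probability. The resulting clusters have essentially disjoint supports. The limit formulas of [3, Section 3.1] for the $\mathcal K$-MST then give $Q/n\to\mathcal K(k-1)$, which increases with $k$.

In high dimensions a hyperplane may cut a large share of the edges, and this example no longer applies. The question is how large $d$ must be for *some* distribution to resist every spurious partition.

The closest earlier results concern graph separators. Miller, Teng, Thurston and Vavasis [14] showed that $\mathcal K$-NN graphs in fixed dimension have separators of size $O(\mathcal K^{1/d}n^{1-1/d})$; see also [17]. Dong, Indyk, Razenshteyn and Wagner [9] find a sparse hyperplane cut in any dimension, provided that neighbors are much closer than typical pairs. These results do not identify a threshold. Near the threshold found here, neighbor distances can be comparable to typical distances, and most edges can end at a few hubs [15, 19].

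### 1.2 Our contribution

Let $\tau_d$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. For $n/\mathcal K\to\infty$ and clusters of size proportional to $n$, we show that the threshold for $n$ is $\mathcal K\tau_d$, up to factors $(1\pm\varepsilon)^d$.

Theorem 3.5 is the lower bound on the dimension. It is deterministic, so no assumption on the shape or separation of the clusters can avoid it. It requires the largest candidate $k$ to exceed a constant depending on $\varepsilon$ and $k^\star$. Theorem 4.1 is the matching construction. Theorem 4.2 shows that isotropic Gaussian clusters fail whenever $d$ is asymptotically proportional to $\log(n/\mathcal K)$, already with $k^\star+1$ clusters.

Several tools are borrowed. Lemma 3.2 is a robust form of the kissing-number lemma of [14], and Lemma 3.1 uses a standard projection argument for spherical codes (see [7]). Rounding by Gaussian thresholds comes from [12], and unequal thresholds are used in [1]. Reducing a worst-case point set to nearly orthogonal vectors is in the spirit of data-dependent hashing [2]. The main new step is Proposition 3.4.

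Section 2 sets up the problem, Section 3 gives the lower bound, and Section 4 gives the examples. Sections 5 and 6 discuss the results. The Supplement contains the remaining proofs.

## 2. Graph-based estimation of $k$

### 2.1 Problem setup

We observe $n$ distinct points in $\mathbb R^d$. Both $d$ and $\mathcal K\ge1$ may depend on $n$, and we assume throughout that $n/\mathcal K\to\infty$.

An assignment $\psi_k$ is a partition of the observations into $k\ge2$ clusters $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$. It is **$\alpha$-balanced** if every $n_j\ge\alpha n$, which forces $k\le1/\alpha$. Fixing $\alpha>0$ corresponds to the positive limiting proportions assumed in [3].

When the data are random, $k^\star\ge2$ is fixed and the observations are independent. The $j$th true cluster consists of $(p_j+o(1))n$ draws from a density $f_j$, where $p_j>0$ is fixed and $f_j$ may depend on $n$. The true assignment is $\widetilde\psi_{k^\star}$.

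Let $r_x$ be the distance from an observation $x$ to its $\mathcal K$th nearest other observation. For a graph $G$ on the observations, $|G|$ is the number of edges, $|G_x|$ is the degree of $x$, and $e(S)$ is the number of edges inside $S$.

**Definition 2.1.** A simple undirected graph $G$ is **admissible** if

1. every $x$ is adjacent to at least $\mathcal K$ observations within distance $r_x$;
2. $e(S)\le\mathcal K|S|$ for every set $S$ of observations.

The $\mathcal K$-NN graph is admissible, since each edge inside $S$ was chosen by a point of $S$.

The $\mathcal K$-MST is the union of $\mathcal K$ successive edge-disjoint minimum spanning forests, so it satisfies condition 2. Each forest contains a shortest available edge at every vertex. If condition 1 failed at $x$, an edge at $x$ of length at most $r_x$ would be available in every round. Each round would then add such an edge, a contradiction. Both graphs are therefore admissible, however ties are broken.

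For each $x$, fix $\mathcal K$ neighbors $y$ as in condition 1. We call the pairs $x\to y$ **arcs**, with tail $x$ and head $y$. An edge carries at most two arcs.

### 2.2 Graph-based statistic

Put $R_j=e(C_j)$ and $T=\sum_jR_j/n_j$. The statistic and estimator of [3] are

$$
Q(\psi_k)=\frac{(T-E\,T)^2}{\operatorname{Var}T},\qquad \hat k=\arg\max_{2\le k\le k_{\max}}Q(\psi_k).
$$

The moments are taken under random permutation of the labels, and a clustering algorithm supplies each $\psi_k$. It is easier to work with

$$
D(\psi_k)=\frac1{\mathcal K}\Big(\sum_{j=1}^k\frac{R_j}{n_j}-\frac{|G|}{n}\Big).
$$

Condition 2 gives $|G|\le\mathcal Kn$ and $\mathcal KD\le\sum_jR_j(1/n_j-1/n)\le\mathcal K(k-1)$. Hence

$$
-1\le D(\psi_k)\le k-1. \tag{1}
$$

Deterministic asymptotic statements below refer to an arbitrary sequence of datasets and admissible graphs.

**Lemma 2.2.** *Fix $\alpha,c>0$. Suppose that for all large $n$ some $\alpha$-balanced assignment has $D\ge c$. Then there is $\Lambda\ge\mathcal Kn$, not depending on the assignment, such that*

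$$
Q(\psi_k)=\Lambda\Big(\frac{D(\psi_k)^2}{k-1}+o(1)\Big)
$$

*uniformly over $\alpha$-balanced assignments.*

The proof is in Section S1. It needs no bound on the degrees.

## 3. Limits of selection consistency

### 3.1 Asymptotic properties of graph-based quantities

Let $N_d(s)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $s$, so that $\tau_d=N_d(1/2)$. Throughout, $0<\delta\le1/10$.

**Lemma 3.1.** *For $d\ge2$,*

$$
N_{d-1}(\tfrac12-\delta)\le\tau_d\le N_d(\tfrac12+\delta)\le 9\delta^{-1/2}(1-8\delta)^{-d/2}N_{d-1}(\tfrac12-\delta).
$$

**Lemma 3.2.** *For every $c\in\mathbb R^d$ and $t>0$, at most $\mathcal KN_d(\frac12+\delta)$ observations $x$ satisfy*

$$
t\le|x-c|\le r_x+\delta t. \tag{2}
$$

Both lemmas are proved in Section S2. The next lemma turns correlation along edges into an assignment with large $D$.

**Lemma 3.3.** *Fix $w,\beta>0$ and $0<\rho<1$. Let $A$ and $H$ be disjoint sets of observations with $|A|\ge wn$ and $|H|=o(n)$. Let $u_x$, for $x\in A\cup H$, be unit vectors in a Euclidean space such that*

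$$
\frac1{n^2}\sum_{x,x'\in A}\langle u_x,u_{x'}\rangle^2\to0. \tag{3}
$$

*Call an edge $xy$ inside $A\cup H$ aligned if $\langle u_x,u_y\rangle\ge\rho$.*

*(a) Suppose $\rho>1/2$ and $A$ contains at least $\beta\mathcal K|A|$ aligned edges. For every sufficiently large fixed $k$ and all large $n$, some $\alpha$-balanced $\psi_k$ has $D(\psi_k)\ge k^{2/3}$.*

*(b) Suppose at least $\beta\mathcal K|A|$ aligned edges join $A$ to $H$. For fixed $k\ge2$ and $\beta'<\beta$, and all large $n$, some $\alpha$-balanced $\psi_k$ has $D(\psi_k)\ge\beta'(k-1)$.*

*In both parts, $\alpha>0$ depends only on the fixed constants.*

The proof is in Section S3.

### 3.2 Main result

**Proposition 3.4.** *For every $\delta\in(0,1/10]$ and every integer $k_0$, there are $\alpha_0,\eta>0$ with the following property. If $\mathcal KN_d(\frac12+\delta)\le\eta n$, then every admissible graph on $n$ distinct points in $\mathbb R^d$ has an $\alpha_0$-balanced assignment $\psi_k$ with*

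$$
k\ge k_0\qquad\text{and}\qquad D(\psi_k)\ge k^{2/3}.
$$

The proof is in Section S4, and its outline is as follows. If the data occupy many widely separated scales, the scales supply the clusters. Otherwise we remove the leading principal components, which leaves nearly orthogonal residuals. Lemma 3.2 forces arcs to be shorter than the residuals of their tails, up to negligible errors. We then sort the points into layers by residual length and follow the arcs. They either fail to move far inward, end in a set of hubs, or descend through many layers. Each alternative gives the required assignment.

**Theorem 3.5.** *Fix $\varepsilon>0$ and $k^\star\ge2$. There is $\alpha_0=\alpha_0(\varepsilon,k^\star)>0$ such that the following holds. Suppose $n/\mathcal K\to\infty$ and*

$$
n\ge(1+\varepsilon)^d\,\mathcal K\tau_d .
$$

*Fix any $\alpha>0$. For all large $n$, every admissible graph on every set of $n$ distinct points in $\mathbb R^d$ has an $\alpha_0$-balanced assignment $\psi_k$ with $k>k^\star$ such that $Q(\psi_k)\ge k^{1/3}\mathcal Kn$ and*

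$$
Q(\psi_k)>Q(\psi_l)\quad\text{for every $\alpha$-balanced $\psi_l$ with }2\le l\le k^\star .
$$

*Proof.* Choose $\delta$ with $(1-8\delta)^{-1}\le1+\varepsilon$. By Lemma 3.1, $N_d(\frac12+\delta)\le C_\varepsilon(1+\varepsilon)^{d/2}\tau_d$; the case $d=1$ is trivial. Thus $\mathcal KN_d(\frac12+\delta)/n$ is at most $C_\varepsilon(1+\varepsilon)^{-d/2}$. It is also $O(\mathcal K/n)$ along any subsequence with bounded $d$, so it tends to zero.

Apply Proposition 3.4 with $k_0=(k^\star)^3$. Since $k\le1/\alpha_0$, the resulting assignment satisfies

$$
\frac{D(\psi_k)^2}{k-1}\ge k^{1/3}+\alpha_0 .
$$

Apply Lemma 2.2 with balance $\min(\alpha,\alpha_0)$. For large $n$ it gives $Q(\psi_k)\ge k^{1/3}\Lambda\ge k^\star\Lambda$. Together with (1), it also gives $Q(\psi_l)\le(k^\star-1+o(1))\Lambda$. ∎

In particular, fix $\alpha\le\alpha_0$ and $k_{\max}\ge1/\alpha_0$. Consider the algorithm that returns, for each feasible $k$, the $\alpha$-balanced assignment with the largest $Q$. Above the threshold, it gives $\hat k>k^\star$ on every sufficiently large dataset.

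## 4. Examples

### 4.1 Clusters that attain the threshold

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$, $k^\star\ge2$ and the proportions $p_j$. Suppose $n/\mathcal K\to\infty$ and*

$$
n\le(1-\varepsilon)^d\,\mathcal K\tau_d .
$$

*There are densities $f_1,\dots,f_{k^\star}$, depending on $n$, which are translates of one another with disjoint supports, such that for every fixed $\alpha>0$,*

$$
\frac{Q(\psi_k)}{Q(\widetilde\psi_{k^\star})}\le\frac{\min(k,k^\star)-1}{\max(k,k^\star)-1}+o_P(1)
$$

*uniformly over admissible graphs and $\alpha$-balanced assignments. Consequently, if $k_{\max}\ge k^\star$, then $\Pr(\hat k=k^\star)\to1$ for every algorithm that returns $\alpha$-balanced assignments and returns $\widetilde\psi_{k^\star}$ at $k=k^\star$.*

*Proof.* The assumptions force $d\to\infty$. Choose $\delta$ with $\sqrt{1-8\delta}>1-\varepsilon$. In the hyperplane orthogonal to the last coordinate vector $e_d$, take a set $\mathcal C$ of $N=N_{d-1}(\frac12-\delta)$ unit vectors with pairwise inner products at most $\frac12-\delta$. Lemma 3.1 gives $n/N=o(\mathcal K)$.

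Generate an observation of cluster $j$ as follows. With probability $\sqrt{\mathcal K/n}$, draw a *core point* $te_d$, with $t$ uniform on $[0,\sqrt\delta]$. Otherwise draw an *outer point* uniformly from $\mathcal C$. Translate by $10je_d$, and add independent noise uniform on a ball of radius $\xi_n\le1$. This defines $f_j$.

With probability tending to one, each cluster has order $\sqrt{\mathcal Kn}$ core points. This number exceeds $\mathcal K$ and is $o(n)$. In each cluster, call the $\mathcal K$ core points with smallest $t$ its *hubs*. Call two outer points of one cluster *twins* if they use the same element of $\mathcal C$.

Before the noise is added, an outer point $x$ sees the other observations in the following order:

- its twins, at distance $0$;
- the core points of its cluster, at the almost surely distinct distances $\sqrt{1+t^2}\le\sqrt{1+\delta}$;
- all remaining points, at distance at least $\sqrt{1+2\delta}$.

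Choose $\xi_n$ so small that, with probability at least $1-1/n$, the noise preserves the order of the three groups and the order within the second group, for every $x$.

If $x$ has $b_x<\mathcal K$ twins, admissibility joins it to at least $\mathcal K-b_x$ hubs of its cluster. Moreover, $E\sum_xb_x\le n^2/N=o(\mathcal Kn)$. Let $G_0$ join every outer point to all hubs of its cluster. Then $G$ and $G_0$ share $\mathcal Kn-o_P(\mathcal Kn)$ edges. Each has at most $\mathcal Kn$ edges, so they differ in $o_P(\mathcal Kn)$ edges. It follows that $D(\widetilde\psi_{k^\star})=k^\star-1+o_P(1)$.

Now take any $\alpha$-balanced $\psi_k$, and let $h_j$ be the number of hubs in $C_j$. An outer point of $C_j$ has at most $\min(\mathcal K,h_j)$ neighbors in $C_j$ in the graph $G_0$. Hence

$$
R_j/n_j\le\min(\mathcal K,h_j)+o_P(\mathcal K)
$$

uniformly. Since $\sum_jh_j=\mathcal Kk^\star$, we obtain $-1\le D(\psi_k)\le\min(k,k^\star)-1+o_P(1)$. Lemma 2.2 completes the proof. ∎

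### 4.2 Gaussian clusters

In the construction above, almost all points of a cluster use essentially the same hubs, so splitting the cluster gains nothing. Gaussian samples also have hubs, but the hubs that a point uses depend on its direction. This allows $D$ to approach the upper bound in (1) for every $k$.

**Theorem 4.2.** *Let $f_j=N(\mu_j,\sigma_j^2I_d)$, with arbitrary means and positive variances that may depend on $n$. Suppose $n/\mathcal K\to\infty$ and $d^{-1}\log(n/\mathcal K)\to\gamma\in(0,\infty)$. For every $k\ge2$ and $\zeta\in(0,1)$ there is $\alpha>0$ such that, with probability tending to one, every admissible graph has an $\alpha$-balanced assignment with*

$$
D(\psi_k)\ge(1-\zeta)(k-1).
$$

The proof is in Section S5. Take any fixed $k=k_{\max}>k^\star$, and choose $\zeta$ with $(1-\zeta)^2(k-1)>k-2$. By (1) and Lemma 2.2, this assignment beats all balanced assignments with fewer clusters. An algorithm with balanced outputs that returns it has $\Pr(\hat k=k_{\max})\to1$, however far apart the means are.

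## 5. Discussion

### 5.1 Checking the conditions

The classical bounds on the kissing number [8, Chapter 1] are

$$
(2/\sqrt3)^{(1+o(1))d}\le\tau_d\le2^{(0.401+o(1))d}.
$$

With natural logarithms, Theorem 3.5 therefore applies when $d\le3.5\log(n/\mathcal K)$, and Theorem 4.1 applies when $d\ge7\log(n/\mathcal K)$. Apart from rounding, the gap between these constants comes only from the bounds on $\tau_d$. The simulations in [3] use $d=400$ and a few hundred observations, so our results do not conflict with them.

Theorems 3.5 and 4.2 rule out guarantees that cover all clustering algorithms. They do not say that a particular algorithm, such as $K$-means, finds the offending assignments. Also, $\alpha_0$ comes from a compactness argument, so Theorem 3.5 gives no explicit value for the required $k_{\max}$.

### 5.2 Choice of $\mathcal K$

Among choices with $\mathcal K=o(n)$, a guarantee for all algorithms and all fixed $k_{\max}$ requires $\mathcal K>n/\{(1+\varepsilon)^d\tau_d\}$ for large $n$. In fixed dimension, no such choice exists.

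A mild additional penalty does not help. The integer $k_0$ in Proposition 3.4 is arbitrary, so the overestimation persists if $Q(\psi_k)$ is divided by $k^a$ for any fixed $a<1/3$.

## 6. Conclusion

For balanced assignments and $n/\mathcal K\to\infty$, the graph-based statistic can select the true number of clusters against every competing assignment up to sample size $\mathcal K\tau_d$, to exponential order in $d$, and no further. Two questions remain open: an explicit bound on $\alpha_0$, and the threshold when $k_{\max}$ is held at a small value such as $k^\star+1$.

## Supplement

### S1. Proof of Lemma 2.2

Implicit constants depend only on $\alpha$. Write $(n)_4=n(n-1)(n-2)(n-3)$ and

$$
G_C=\sum_x|G_x|^2-\frac{4|G|^2}n,\qquad G_E=\frac{2|G|^2}{n(n-1)}.
$$

The permutation moments, from [3, Section 2.2] and [5], are $E R_j=|G|\frac{n_j(n_j-1)}{n(n-1)}$ and

$$
\operatorname{Var}R_j=\frac{n_j(n_j-1)(n-n_j)}{(n)_4}\big\{(n-n_j-1)(|G|-G_E)+(n_j-2)G_C\big\},
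$$

$$
\operatorname{Cov}(R_j,R_l)=\frac{n_j(n_j-1)n_l(n_l-1)}{(n)_4}(|G|-G_E-G_C)\qquad(j\ne l).
$$

Thus $ET=|G|/n+O(\mathcal K/n)$ and $(n)_4\operatorname{Var}T=a(|G|-G_E)+bG_C$, where

$$
a=\sum_j\frac{(n_j-1)(n-n_j)(n-n_j-1)}{n_j}+\sum_{j\ne l}(n_j-1)(n_l-1)=(k-1)n^2+O(n),
$$

$$
b=\sum_j\frac{(n_j-1)(n_j-2)(n-n_j)}{n_j}-\sum_{j\ne l}(n_j-1)(n_l-1)=-(k-1)n+O(1).
$$

Since $|G|\le\mathcal Kn$ and $0\le G_C\le2\mathcal Kn^2$, we get

$$
n^2\operatorname{Var}T=(k-1)V+O(\mathcal K^2),
$$

where

$$
V=|G|-\frac1n\sum_x|G_x|^2=\sum_{xy\in G}\Big(1-\frac{|G_x|+|G_y|}{n}\Big).
$$

Clearly $V\le\mathcal Kn$. If $V\ge c'\mathcal Kn$ for a constant $c'>0$, the lemma follows with $\Lambda=\mathcal K^2n^2/V$, because $\mathcal K=o(n)$.

Let $H$ be the set of vertices of degree greater than $n/3$, so that $|H|\le6\mathcal K$. Let $m_1$ count the edges that avoid $H$, and let $m_2$ count the nonadjacent pairs in $H\times H^c$. Each edge avoiding $H$ contributes at least $1/3$ to $V$. The other edges contribute at least

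$$
\sum_{x\in H}|G_x|\Big(1-\frac{|G_x|}n\Big)-\frac{2|H||G|}{n}-|H|^2\ge\frac{m_2}3-48\mathcal K^2 .
$$

Hence $V\ge(m_1+m_2)/3-48\mathcal K^2$.

On the other hand, every set $S$ satisfies

$$
\big|\,e(S)-|S\cap H|\,|S|\,\big|\le m_1+m_2+|H|^2 .
$$

Apply this to each cluster and to the whole sample. The main terms in $D$ cancel, leaving $\mathcal Kn|D|=O(m_1+m_2+\mathcal K^2)$. An assignment with $D\ge c$ therefore forces $V\ge c'\mathcal Kn$. ∎

### S2. Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* Only the last inequality needs proof. Take a set attaining $N_d(\frac12+\delta)$ and a uniformly random unit vector $v$. Keep the elements $u$ with $\sqrt{6\delta}\le\langle u,v\rangle\le\sqrt{8\delta}$.

The density of $\langle u,v\rangle$ is proportional to $(1-z^2)^{(d-3)/2}$, and its normalizing integral is at most $\pi$. Each element is therefore kept with probability at least

$$
\frac{\sqrt8-\sqrt6}{\pi}\sqrt\delta\,(1-8\delta)^{d/2}\ge\frac{\sqrt\delta}9(1-8\delta)^{d/2}.
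$$

Some $v$ keeps at least this fraction of the set. Project the kept elements onto $v^\perp$ and normalize them. Their pairwise inner products are at most $(\frac12-5\delta)/(1-8\delta)\le\frac12-\delta$. ∎

*Lemma 3.2.* Take $c=0$. Suppose distinct points $x,x'$ satisfy (2), with $|x'|\le|x|$ and $\langle x,x'\rangle>(\frac12+\delta)|x||x'|$. Then

$$
|x-x'|^2<|x|^2+|x'|^2-(1+2\delta)|x||x'|\le|x|^2-2\delta t|x|\le(|x|-\delta t)^2\le r_x^2 .
$$

For each $x$ there are thus fewer than $\mathcal K$ such points $x'$. Color the points satisfying (2) greedily, in order of increasing norm, so that no such pair shares a color. This uses at most $\mathcal K$ colors, and each color class has at most $N_d(\frac12+\delta)$ points. ∎

### S3. Proof of Lemma 3.3

Put $m=k-1$ and fix $0<p\le q\le1/(4m)$. In part (a), take $p=q$. Let $\overline\Phi$ be the standard normal upper tail, and write $z_p=\overline\Phi^{-1}(p)$.

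Draw independent standard Gaussian vectors $g_1,\dots,g_m$. Say that $j$ *marks* $x\in A$ if $\langle g_j,u_x\rangle>z_p$, and marks $y\in H$ if $\langle g_j,u_y\rangle>z_q$. For $j\le m$, let $C_j$ consist of the points marked by $j$ and by no other index. Put all remaining observations in $C_k$.

*Cluster sizes.* A point of $A$ lies in $C_j$ with probability $p'=p(1-p)^{m-1}$. The probability that $x,x'\in A$ both lie in $C_j$ is a continuous function of $\langle u_x,u_{x'}\rangle$, equal to $p'^2$ at zero. By (3), $\operatorname{Var}|C_j\cap A|=o(n^2)$.

Since $|H|=o(n)$, there is an event $\mathcal E$ of probability $1-o(1)$ on which $n_j=(p'+o(1))|A|$ for all $j\le m$. On $\mathcal E$ the assignment is $(p'w/2)$-balanced for large $n$, and $D\ge Y-o(1)$, where

$$
Y=\frac{\sum_{j\le m}R_j}{\mathcal Kp|A|}-\frac{|G|-R_k}{\mathcal Kn}.
$$

The variable $Y$ is bounded, so $E(Y\mid\mathcal E)=EY+o(1)$. Some outcome in $\mathcal E$ therefore has $D\ge EY-o(1)$.

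*Edge counts.* Any edge has a marked endpoint with probability at most $2mq$, so $E(|G|-R_k)\le2mq\mathcal Kn$.

Consider an aligned edge counted in the hypothesis. Bivariate normal orthant probabilities increase with the correlation (Slepian's inequality). Hence $j$ marks both endpoints with probability at least

$$
p\,\overline\Phi\Big(\frac{z_q-\rho z_p}{\sqrt{1-\rho^2}}\Big).
$$

Independently, no other index marks either endpoint with probability at least $1-2mq$. Thus

$$
EY\ge m\beta(1-2mq)\,\overline\Phi\Big(\frac{z_q-\rho z_p}{\sqrt{1-\rho^2}}\Big)-2mq. \tag{4}
$$

For (a), take $p=q=1/(4m)$. As $m\to\infty$, the tail probability in (4) is $m^{-(1-\rho)/(1+\rho)+o(1)}$. The right side of (4) is then $m^{2\rho/(1+\rho)+o(1)}$, and $2\rho/(1+\rho)>2/3$.

For (b), first take $q$ small, and then take $p$ small enough that the tail probability is close to one. The right side of (4) then exceeds $\beta'm$. ∎

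### S4. Proof of Proposition 3.4

Suppose the proposition fails. Letting $\alpha_0=\eta$ tend to zero gives a sequence of counterexamples with

$$
\omega_n:=\mathcal KN_d(\tfrac12+\delta)/n\to0 .
$$

In particular, $\mathcal K=o(n)$. For a contradiction, it suffices to find fixed $k\ge k_0$ and $\alpha>0$ such that infinitely many members of the sequence have an $\alpha$-balanced $\psi_k$ with $D\ge k^{2/3}$. We may therefore pass to subsequences freely.

Either part of Lemma 3.3, with $k$ large, gives this contradiction. So does the following condition.

> **(B)** There is $\beta>0$ such that, for every fixed $m$ and all large $n$, there are disjoint sets $S_1,\dots,S_m$ with $e(S_l)\ge\beta\mathcal K|S_l|$. Each $S_l$, and the complement of their union, contains at least a fixed positive fraction of the observations. This fraction may depend on $m$.

Indeed, these $m+1$ sets form an assignment with $D\ge\beta m-1$, which exceeds $(m+1)^{2/3}$ for large $m$.

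**Step 1: reduction to one scale.** For $i\ge1$, let $t_i$ be the least radius of a closed ball containing at least $2^{-i}n$ observations. It is positive for large $n$. By a diagonal argument, assume $t_{i+1}/t_i\to\ell_i\in[0,1]$ for each $i$.

Suppose $\ell_i=0$, and let $c$ be the center of a ball attaining $t_{i+1}$. Consider shells

$$
\{v/3<|x-c|\le v/\delta\}\qquad\text{with}\quad t_{i+1}\le v/3,\quad v/\delta<t_i .
$$

The number of disjoint shells of this form tends to infinity, so one of them contains $o(n)$ observations. For that $v$, let $B_i$ be the set of observations with $|x-c|\le v$. Then $2^{-i-1}n\le|B_i|<2^{-i}n$.

Only $o(\mathcal Kn)$ arcs have exactly one endpoint in $B_i$, as we see by considering the tail $x$.

- If $|x-c|\le v/3$, then $r_x\le2v/3$, because the ball of radius $v/3$ about $c$ holds more than $\mathcal K$ points. The arc stays in $B_i$.
- Only $o(n)$ tails lie in the shell.
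- If $|x-c|>v/\delta$ and the head is in $B_i$, then $x$ satisfies (2) with $t=v/\delta$. By Lemma 3.2 there are $o(n)$ such tails.

If $\ell_i=0$ for infinitely many $i$, choose such indices $2\le i_1<\dots<i_m$ with gaps of at least three. Set

$$
S_l=B_{i_l}\setminus\bigcup_{l'>l}B_{i_{l'}} .
$$

These sets are disjoint, satisfy $|S_l|\ge(\frac12-\frac17)2^{-i_l}n$, and have total size at most $2n/7$. Only $o(\mathcal Kn)$ arcs leave each of them, so $e(S_l)\ge\mathcal K|S_l|/3$ for large $n$. This is (B).

We may thus assume $\ell_i>0$ for all $i\ge i_0$. Translate and rescale so that the unit ball attains $t_{i_0}$. It contains at least $2^{-i_0}n$ observations, and $\liminf t_i>0$ for every $i$. Consequently,

$$
\text{balls of radius }o(1)\text{ contain }o(n)\text{ observations, uniformly in the center.} \tag{5}
$$

**Step 2: removing principal components.** Let the integer $J$ tend to infinity slowly, at a rate fixed below. One of the shells $\{3^{l-1}<|x|\le3^l\}$ with $1\le l\le\log_3J$ contains $o(n)$ observations. For that $l$, let $U$ be the set of observations with $|x|\le3^l$. As in Step 1, arcs from points with $|x|\le3^{l-1}$ stay in $U$.

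Let $W$ be spanned by the leading $\min(J^5,d)$ eigenvectors of $\Sigma=n^{-1}\sum_{x\in U}xx^T$. Write $x^\perp$ for the projection of $x$ onto $W^\perp$, and put $\phi(x)=|x^\perp|$. Since $\operatorname{tr}\Sigma\le J^2$, each remaining eigenvalue is at most $J^{-3}$. Therefore

$$
\frac1{n^2}\sum_{x,x'\in U}\langle x^\perp,x'^\perp\rangle^2=\sum_{i>J^5}\lambda_i(\Sigma)^2\le\frac1J. \tag{6}
$$

Take a $(1/J)$-net $\Gamma$ of the ball of radius $J$ in $W$, with size bounded by a function of $J$ alone. Call $x\in U$ *exceptional* if any of the following holds:

- $|x|>3^{l-1}$;
- $x$ satisfies (2) for some $c\in\Gamma$ and some $t\in\{1/J,2/J,\dots,(J^2+1)/J\}$;
- $x$ lies in a ball of radius $1/J$, centered in $\Gamma$, that holds at most $\mathcal K$ observations.

By Lemma 3.2, the last two conditions cover at most $F(J)\omega_nn$ points, for a function $F$ of $J$ alone. Let $J$ grow so slowly that $F(J)\omega_n\to0$. Then only $o(n)$ points are exceptional. Call the other points of $U$ *regular*.

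Every regular point satisfies

$$
r_x\le(1-\delta)\phi(x)+2/J. \tag{7}
$$

To see this, choose $c\in\Gamma$ with $z:=|x-c|\le\phi(x)+1/J$. If $z<1/J$, the ball of radius $1/J$ about $c$ holds more than $\mathcal K$ observations, so $r_x\le2/J$. Otherwise, choose a grid value $t$ with $t\le z<t+1/J$. Since (2) fails, $r_x<z-\delta t\le(1-\delta)z+\delta/J$, which gives (7).

Define $\theta\in(0,1)$ by $\theta^2=1-\delta/8$, and form the layers

$$
A_i=\{x\in U:\theta^{i+1}<\phi(x)\le\theta^i\},\qquad i\in\mathbb Z .
$$

Passing to a subsequence, assume $|A_i|/n\to w_i$ for every $i$. Then $\sum_iw_i\le1$.

**Step 3: all $w_i$ vanish.** In this case, for each fixed $a>0$, only $o(n)$ points of the unit ball have $\phi(x)>a$. By (7), there are positive numbers $a_n\to0$ such that $r_x\le a_n$ for all but $o(n)$ points of the unit ball.

The Gaussian kernel is positive semidefinite, so there are unit vectors indexed by the observations with

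$$
\langle u_x,u_y\rangle=\exp(-|x-y|^2/a_n).
$$

By (5), all but $o(n^2)$ pairs are more than $a_n^{1/4}$ apart. Hence (3) holds with $A$ equal to the whole sample. For large $n$, at least $2^{-i_0-2}\mathcal Kn$ edges have length at most $a_n$, and their inner products are at least $e^{-a_n}\to1$. Lemma 3.3(a) applies with $H$ empty.

**Step 4: some $w_i$ is positive.** Put $u_x=x^\perp/\phi(x)$ on the layers. By (6), condition (3) holds on every fixed finite union of layers.

Fix $i$ with $w_i>0$, and consider an arc $x\to y$ with $x\in A_i$ regular. Then $y\in U$, and for large $n$ inequality (7) gives

$$
|x^\perp-y^\perp|\le(1-\delta/2)\phi(x).
$$

Thus $s=\phi(y)/\phi(x)$ lies in $[\delta/2,2]$, and

$$
\langle u_x,u_y\rangle\ge\frac{1+s^2-(1-\delta/2)^2}{2s}\ge\frac s2+\frac\delta8 . \tag{8}
$$

In particular, $y\in A_j$ for some $j$ with $|j-i|\le L$, where $L$ is an integer depending only on $\delta$.

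Put $\beta=1/(4L+2)$. For large $n$, some layer $A_{j(i)}$ receives at least $\beta\mathcal K|A_i|$ arcs from regular points of $A_i$. By a diagonal argument, assume that $j(i)$ is eventually independent of $n$ for every $i$ with $w_i>0$. There are three cases.

*Case 1: $w_{j(i)}=0$ for some such $i$.* By (8), Lemma 3.3(b) applies with $A=A_i$, $H=A_{j(i)}$ and $\rho=\delta/8$.

*Case 2: $w_{j(i)}>0$ and $j(i)\le i+1$ for some such $i$.* The arcs in question have $s\ge\theta^2$. By (8), their inner products are at least $\frac12+\frac\delta{16}$. They lie on at least $\beta\mathcal K|A_i|/2$ edges, which is a fixed positive fraction of $\mathcal Kn$. Lemma 3.3(a) applies with $A=A_i\cup A_{j(i)}$ and $H$ empty.

*Case 3: $w_{j(i)}>0$ and $j(i)\ge i+2$ whenever $w_i>0$.* Iterating $i_{l+1}=j(i_l)$ gives infinitely many distinct layers with positive weights. The weights are summable, so $w_{i_{l+1}}<w_{i_l}$ for infinitely many $l$. For each such $l$ and large $n$, the set $S=A_{i_l}\cup A_{i_{l+1}}$ satisfies

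$$
e(S)\ge\beta\mathcal K|A_{i_l}|\ge\beta\mathcal K|S|/2 .
$$

Choose $m$ such values of $l$, no two consecutive. The corresponding sets are disjoint, and the complement of their union contains a later layer of positive weight. This is (B).

Every case gives the required contradiction. ∎

### S5. Proof of Theorem 4.2

The assumptions imply $d\to\infty$. Relabel, translate and rescale so that $\mu_1=0$ and $1=\sigma_1\le\sigma_j$ for all $j$. We may assume that each pair $(\sigma_j^2,|\mu_j|^2/d)$ converges in $[1,\infty]\times[0,\infty]$, because the $\alpha$ obtained below does not depend on the subsequence.

Call $x$ *typical* if $\big||x|^2-d\big|\le d^{2/3}$ and $|\langle x,\mu_j\rangle|\le d^{1/4}|\mu_j|$ for all $j$. A draw from $f_1$ is typical with probability tending to one. A typical $x$ satisfies

$$
|x-\mu_j|^2=(1+o(1))(d+|\mu_j|^2).
$$

Condition on a typical observation $x$ from cluster 1. All estimates below are uniform in $x$.

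**Change of measure.** For $s\in(0,1)$, put $\lambda=(1-s)/s$ and $v_j=1+\lambda\sigma_j^2$. Let $P_j$ be the law with density $f_j$. Completing the square gives

$$
dP_j(y)=Z_je^{\lambda|y-x|^2/2}\,d\nu_j(y),
$$

where

$$
Z_j=v_j^{-d/2}e^{-\lambda|x-\mu_j|^2/(2v_j)},\qquad
\nu_j=N\Big(x+\frac{\mu_j-x}{v_j},\ \frac{\sigma_j^2}{v_j}I_d\Big).
$$

Under $\nu_1=N((1-s)x,sI_d)$, we have, in probability,

$$
\frac{|y-x|^2}d\to s^2+s,\qquad\frac{|y|^2}d\to1-s(1-s),\qquad\frac{\langle x,y\rangle}d\to1-s. \tag{9}
$$

Direct substitution also gives

$$
Z_1e^{\lambda(s^2+s)d/2}=e^{-(h(s)+o(1))d},\qquad h(s)=\tfrac12(s^2-s-\log s). \tag{10}
$$

The function $h$ decreases strictly from $\infty$ to $0$ on $(0,1)$. Fix $s$ with $h(s)=\gamma$.

**Location of the neighbors.** For a fixed $\kappa>0$, let $B_x$ be the ball about $x$ with squared radius $(s^2+s+\kappa)d$. Choose $s'\in(s,1)$ with $s'^2+s'<s^2+s+\kappa$. Applying (9) and (10) at $s'$ gives

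$$
P_1(B_x)\ge e^{-(h(s')+o(1))d}.
$$

Since $h(s')<\gamma$, we have $nP_1(B_x)/\mathcal K\to\infty$. With probability tending to one, $B_x$ therefore contains at least $\mathcal K$ other observations, and hence the heads of all arcs from $x$.

Call $y$ *good* if

$$
|y|^2\le\big(1-\tfrac12s(1-s)\big)d\qquad\text{and}\qquad\langle x,y\rangle\ge\tfrac12(1-s)d, \tag{11}
$$

and *bad* otherwise. By (10),

$$
P_j(B_x\cap\text{bad})\le e^{-(\gamma-\lambda\kappa/2+o(1))d}\cdot\frac{Z_j}{Z_1}\,\nu_j(\text{bad}).
$$

We claim that $(Z_j/Z_1)\,\nu_j(\text{bad})\le e^{-cd}$ for large $n$, with $c>0$ independent of $\kappa$.

If $(\sigma_j^2,|\mu_j|^2/d)\to(1,0)$, then $Z_j/Z_1=e^{o(d)}$ and (9) also holds under $\nu_j$. Gaussian concentration for $|y|$ and $\langle x,y\rangle$ makes $\nu_j(\text{bad})$ exponentially small.

For any other limit, use

$$
-\frac2d\log Z_j=\log v_j+(1+o(1))\frac{\lambda(1+|\mu_j|^2/d)}{v_j}.
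$$

The function $\log v+\lambda/v$ increases strictly to infinity on $[1+\lambda,\infty)$, and $v_1=1+\lambda$. Hence $Z_j/Z_1$ is exponentially small. This proves the claim.

Take $\kappa=c/\lambda$. The expected number of other observations that are bad and lie in $B_x$ is then at most $ne^{-(\gamma+c/2+o(1))d}=o(\mathcal K)$.

**Applying Lemma 3.3.** Let $A$ be the set of typical observations from cluster 1. Let $H$ be the set of all observations satisfying the first inequality in (11). These sets are disjoint for large $d$.

Because $\sigma_j\ge1$, Anderson's inequality shows that a ball centered at the origin has no more mass under $P_j$ than under $P_1$. Hence $|H|=o_P(n)$.

Put $u_x=x/|x|$. Two independent draws from $f_1$ satisfy $E\langle u_x,u_{x'}\rangle^2=1/d$, so (3) holds in probability. By the preceding estimates and Markov's inequality, all but $o_P(\mathcal Kn)$ arcs from $A$ have a good head, uniformly over admissible graphs. Such an arc ends in $H$ and, for large $d$, has $\langle u_x,u_y\rangle\ge(1-s)/3$.

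On events of probability tending to one, all these relative errors are bounded by a deterministic sequence tending to zero. On those events, apply Lemma 3.3(b) with

$$
w=\tfrac12\min_jp_j,\qquad\rho=(1-s)/3,\qquad\beta=1-\zeta/2,\qquad\beta'=1-\zeta .
$$

This proves the theorem. ∎

## References

1. A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. *SODA*, 2017.
2. A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.
3. Y. Bai and L. Chu. A graph-based approach to estimating the number of clusters in high-dimensional settings. arXiv:2402.15600, 2024.
4. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
5. H. Chen and J. H. Friedman. A new graph-based two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* 112, 2017.
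6. H. Chen and X. Lin. High-dimensional clustering via nearest-neighbor asymmetry. arXiv:2305.00578.
7. H. Cohn and Y. Zhao. Sphere packing bounds via spherical codes. *Duke Math. J.* 163, 2014.
8. J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.
9. Y. Dong, P. Indyk, I. Razenshteyn and T. Wagner. Learning space partitions for nearest neighbor search. arXiv:1901.08544.
10. J. H. Friedman and L. C. Rafsky. Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* 7, 1979.
11. G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.* 14, 1978.
12. D. Karger, R. Motwani and M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM* 45, 1998.
13. D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.
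14. G. L. Miller, S.-H. Teng, W. Thurston and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM* 44, 1997.
15. M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11, 2010.
16. P. J. Rousseeuw. Silhouettes: a graphical aid to the interpretation and validation of cluster analysis. *J. Comput. Appl. Math.* 20, 1987.
17. D. A. Spielman and S.-H. Teng. Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra Appl.* 421, 2007.
18. R. Tibshirani, G. Walther and T. Hastie. Estimating the number of clusters in a data set via the gap statistic. *J. R. Stat. Soc. B* 63, 2001.
19. Y. Zhu and H. Chen. Mitigating dimensionality effects with robust graph constructions for testing. arXiv:2307.15205.
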